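# A barrier proof of the subdifferential characterization of s-lower regular functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $s>0$. Kecis and Thibault showed that a function on a Banach space, finite at a point and lower semicontinuous near it, is $s$-lower regular near that point exactly when its Clarke subdifferential satisfies a local hypomonotonicity-type inequality. In Asplund spaces the Fréchet or the limiting subdifferential may be used instead. We give a short proof of the whole statement from Ekeland's principle and the basic sum rule. A radial barrier removes the localization and subgradient estimates. In the Asplund case, a direct construction of tangent vectors replaces both the representation formula for the Clarke subdifferential and the Banach–Dieudonné theorem.

**Keywords.** Lower regular function, primal lower nice function, hypomonotonicity, barrier function, Clarke tangent cone

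## 1 Introduction

Monotonicity of the subdifferential forces a lower semicontinuous function to be convex. This is due to R.A. Poliquin [15] in $\mathbb R^n$ and to R. Correa, A. Jofré and L. Thibault [3] in Banach spaces. Poliquin [16] obtained a parallel result for primal lower nice functions, with hypomonotonicity in place of monotonicity. That class was then studied in Hilbert spaces by A.B. Levy, R.A. Poliquin and L. Thibault [12], and in smooth Banach spaces by M. Ivanov and N. Zlateva [7, 8]. See [17, Chapter 11] for a systematic account and [6] for recent work.

I. Kecis and L. Thibault [10, Theorem 3.2] treated every Banach space and every exponent $s>0$. Let $f$ be finite at $\overline x$ and lower semicontinuous near $\overline x$. Their theorem says that the inequalities

$$f(y)\ge f(x)+\langle x^*,y-x\rangle-c(1+\|x^*\|)\|y-x\|^{s+1} \tag{1.1}$$

and

$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge -c(1+\|x_1^*\|+\|x_2^*\|)\|x_1-x_2\|^{s+1}, \tag{1.2}$$

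required near $\overline x$ for all Clarke subgradients, are equivalent up to a change of the constant and of the neighborhood. If the space is Asplund, it is enough to require (1.2) for Fréchet or for limiting subgradients.

The proof in [10] minimizes a penalized function over a ball. A preliminary lemma, with constants depending on the values of $f$, keeps the approximate minimizers off the boundary. The subgradients at these points are then expressed through the duality mapping and bounded in norm, so that (1.2) can be applied. The passage from Fréchet to Clarke subgradients [10, Theorem 3.1] needs two further theorems: the representation of the Clarke subdifferential by limiting and horizon subgradients, and the Banach–Dieudonné theorem.

The proof below uses none of these. When the penalty is a radial barrier $\theta(\|\cdot-m\|)$, approximate minimizers are automatically interior. Moreover, one can find such a point $z$ with a subgradient $z^*$ satisfying, up to an arbitrarily small error,

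$$\langle z^*,m-z\rangle\ge e\|z^*\|+\theta(\|z-m\|)-\theta(e)$$

for every radius $e$ in the domain of $\theta$. The term $e\|z^*\|$ cancels the subgradient norm in (1.2), so this norm never has to be estimated. One application gives (1.2) $\Rightarrow$ (1.1), with a coefficient depending only on $c$. A second application shows that segments with endpoints in the epigraph stay close to it, and this settles the Asplund case.

The plan of penalizing by $\|\cdot-x\|^{s+1}$ and showing that approximate minimizers tend to $x$ is that of [10]. The use of barriers is due to Ivanov and Zlateva [9], who treated monotone subdifferentials. Their Lemma 4, Proposition 5 and Theorem 6 are the models for our two lemmas and for the proof of Theorem 3.2, and correspond to $e=0$. Testing against a whole ball is in the spirit of the mean value inequality of F.H. Clarke and Yu.S. Ledyaev [2]. Distances from segments to a set are familiar from the theory of approximately convex sets [14], and an epigraphical approach to lower regularity in Hilbert spaces appears in [11]. Our comparison of proofs is with [10]; we have not had access to the texts of [7, 8, 17].

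Section 2 fixes notation and states the standard facts we quote. Section 3 contains the proofs. The equivalence for the Clarke subdifferential needs only Lemma 3.1 and the proof of Theorem 3.2.

## 2 Preliminaries

Let $X$ be a real Banach space with dual $X^*$. Open and closed balls are written $B(x,r)$ and $B[x,r]$, and $d_S$ is the distance to a set $S$. Functions take values in $\mathbb R\cup\{+\infty\}$. We give $X\times\mathbb R$ the norm $\max\{\|x\|,|\alpha|\}$, so the functional $(x^*,-1)$ has norm $1+\|x^*\|$.

Let $f$ be finite at $x$, and put $S:=\operatorname{epi}f$ and $p:=(x,f(x))$. For $v\in X\times\mathbb R$ set

$$\rho(v):=\limsup_{t\downarrow0,\ S\ni p'\to p}\frac{d_S(p'+tv)}{t}, \tag{2.1}$$

where $p'=p$ is allowed. The function $\rho$ is positively homogeneous and $1$-Lipschitz, and $0\le\rho(v)\le\|v\|$. Its zero set is the *Clarke tangent cone* $T^C(S,p)$. The three subdifferentials are defined as follows.

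- The *Clarke subdifferential* $\partial_Cf(x)$ consists of the $x^*$ for which $(x^*,-1)$ is nonpositive on $T^C(S,p)$.
- The *Fréchet subdifferential* $\partial_Ff(x)$ consists of the $x^*$ with $f(y)\ge f(x)+\langle x^*,y-x\rangle+o(\|y-x\|)$ as $y\to x$.
- The *limiting subdifferential* $\partial_Lf(x)$ consists of the weak* limits of sequences $x_n^*\in\partial_Ff(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$.

All three are empty where $f=+\infty$. The standard inclusions

$$\partial_Ff(x)\subset\partial_Lf(x)\subset\partial_Cf(x) \tag{2.2}$$

will be needed only for the easy implications.

To treat two cases together, **$\partial$ denotes either $\partial_C$, with $X$ any Banach space, or $\partial_F$, with $X$ an Asplund space.** In both cases $\partial(f-x^*)=\partial f-x^*$ for $x^*\in X^*$. We quote two results.

**Ekeland's principle** [4]. *Let $\varphi$ be proper, lower semicontinuous and bounded below on $X$, and let $\eta,\varepsilon>0$. Then there is a point $u$ with $\varphi(u)<\inf\varphi+\eta$ which minimizes $\varphi+\varepsilon\|\cdot-u\|$.*

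**Sum rule.** *Let $g$ be finite at $u$ and lower semicontinuous near $u$. Let $\chi$ be convex and continuous on an open ball containing $u$. If $g+\chi$ has a local minimum at $u$, then there are $z_n\to u$ with $g(z_n)\to g(u)$, points $w_n\to u$, elements $z_n^*\in\partial g(z_n)$, and convex subgradients $w_n^*$ of $\chi$ at $w_n$, such that $\|z_n^*+w_n^*\|\to0$.*

For $\partial_C$ this holds with constant sequences [1, Section 2.9]. For $\partial_F$ it is Fabian's fuzzy sum rule [5], [13, Theorem 2.33].

## 3 s-Lower regular functions

**Definition 3.1** ([10]). Let $s>0$, and let $\mathcal O$ be an open convex set meeting $\operatorname{dom}f$. The function $f$ is *$s$-lower regular on $\mathcal O$ with coefficient $c\ge0$* if it is lower semicontinuous on $\mathcal O$ and (1.1) holds whenever $x,y\in\mathcal O$ and $x^*\in\partial_Cf(x)$. It is *$s$-lower regular near $\overline x$* if this is so for some $c$ and some such $\mathcal O$ containing $\overline x$.

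By a *barrier* on $[0,r[$ we mean a continuous, convex, nondecreasing function $\theta:[0,r[\,\to[0,+\infty[$ with $\theta(t)\to+\infty$ as $t\uparrow r$. The following lemma is the only variational argument in the paper.

**Lemma 3.1.** *Let $g$ be lower semicontinuous, bounded below and somewhere finite on $D:=B(m,r)$. Let $\theta$ be a barrier on $[0,r[$, and put $\psi:=\theta(\|\cdot-m\|)$ and $\mu:=\inf_D(g+\psi)$. For every $\eta>0$ there are $z\in D$ and $z^*\in\partial g(z)$ such that $g(z)+\psi(z)<\mu+\eta$ and*

$$\langle z^*,m-z\rangle\ge e\|z^*\|+\psi(z)-\theta(e)-\eta\quad\text{for all }e\in[0,r[. \tag{3.1}$$

**Proof.** Extended by $+\infty$ outside $D$, the function $g+\psi$ is lower semicontinuous on $X$, because $\psi$ blows up at the boundary. By Ekeland's principle, some $u\in D$ with $g(u)+\psi(u)<\mu+\eta$ minimizes $g+\chi$ on $D$, where $\chi:=\psi+\frac{\eta}{4r}\|\cdot-u\|$.

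Take the sequences given by the sum rule. Since $\chi$ is Lipschitz near $u$, the sequence $(w_n^*)$ is bounded. Hence, uniformly in $w\in D$,

$$\chi(w_n)-\chi(w)\le\langle w_n^*,w_n-w\rangle=\langle z_n^*,w-z_n\rangle+o(1).$$

We have $\chi(w_n)-\psi(z_n)\to0$ and $\chi\le\psi+\eta/2$ on $D$. So, for large $n$, the pair $(z,z^*):=(z_n,z_n^*)$ satisfies $g(z)+\psi(z)<\mu+\eta$ and

$$\langle z^*,w-z\rangle\ge\psi(z)-\psi(w)-\eta\quad\text{for all }w\in D.$$

On $B[m,e]$ we have $\psi\le\theta(e)$. Taking the infimum over $w$ in this ball gives (3.1). $\square$

The next lemma and Theorem 3.1 serve only for the Asplund case of the characterization.

**Lemma 3.2.** *Let $f$ be lower semicontinuous and bounded below on $B(m,r)$, and let $\gamma\in\mathbb R$ satisfy $d:=d_{\operatorname{epi}f}(m,\gamma)<r$. Suppose that $e\ge0$ and*

$$f(z)+\langle z^*,m-z\rangle\le\gamma+e(1+\|z^*\|)\quad\text{for all }z\in B(m,r),\ z^*\in\partial f(z). \tag{3.2}$$

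*Then $d\le e$.*

**Proof.** Suppose that $e<d$. For $\lambda>0$ consider the barrier

$$\theta(t):=\lambda\max\Big\{0,\ \frac{r-e}{r-t}-1\Big\},\qquad \psi:=\theta(\|\cdot-m\|).$$

If $\|z-m\|<d$, then $f(z)\ge\gamma+d$ by the definition of $d$. On the rest of the ball $\psi\ge\theta(d)$, and $\theta(d)\to+\infty$ with $\lambda$. We may therefore fix $\lambda$ so that $f+\psi\ge\gamma+d$ on $B(m,r)$.

Since $d<r$, the function $f$ is finite somewhere on this ball. As $\theta(e)=0$, Lemma 3.1 with $\eta<d-e$ gives $z$ and $z^*\in\partial f(z)$ with

$$f(z)+\langle z^*,m-z\rangle\ge f(z)+\psi(z)+e\|z^*\|-\eta>\gamma+e(1+\|z^*\|).$$

This contradicts (3.2). $\square$

We can now pass from Fréchet to Clarke subgradients. The statement is the nontrivial part of [10, Theorem 3.1].

**Theorem 3.1.** *Let $X$ be an Asplund space, $s>0$ and $c\ge0$. Let $f$ be lower semicontinuous on an open convex set $\mathcal O$ meeting $\operatorname{dom}f$. If (1.1) holds for all $x,y\in\mathcal O$ and $x^*\in\partial_Ff(x)$, then $f$ is $s$-lower regular on $\mathcal O$ with coefficient $c$.*

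**Proof.** Fix $x\in\mathcal O\cap\operatorname{dom}f$. Let $S$, $p$ and $\rho$ be as in (2.1), and put $T:=T^C(S,p)$.

*Step I. For every $q=(y,\beta)\in S$ with $y\in\mathcal O$,*

$$\rho(q-p)\le c\|y-x\|^{s+1}. \tag{3.3}$$

For $p'=(x',\alpha)\in S$ close to $p$ and small $t>0$, put

$$(m,\gamma):=(1-t)p'+tq,\qquad r:=t(\|q-p\|+1).$$

Then $\|(m,\gamma)-p'\|<r$, so $d_S(m,\gamma)<r$. Also $B(m,r)$ lies in a neighborhood of $x$, contained in $\mathcal O$, on which $f$ is bounded below.

Let $z\in B(m,r)$ and $z^*\in\partial_Ff(z)$. Apply (1.1) at $(z,z^*)$ to the points $x'$ and $y$, and average with weights $1-t$ and $t$. Since $f(x')\le\alpha$, $f(y)\le\beta$ and $\|x'-z\|<2r$, we obtain (3.2) with

$$e:=c\big[(2r)^{s+1}+t(\|y-x'\|+2r)^{s+1}\big].$$

Lemma 3.2 gives $d_S(m,\gamma)\le e$, hence $d_S(p'+t(q-p))\le e+t\|p'-p\|$. Dividing by $t$ and letting $t\downarrow0$ and $p'\to p$ yields (3.3).

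*Step II. For every $v\in X\times\mathbb R$ we have $d_T(v)\le\rho(v)$.*

Let $\eta>0$. By (2.1) with $p'=p$, for every small $t>0$ there is $v'$ with $p+tv'\in S$ and $\|v'-v\|\le\rho(v)+\eta$. In particular $\|v'\|\le2\|v\|+\eta$. For small $t$, (3.3) applies to $q=p+tv'$ and gives

$$\rho(v')\le ct^s(2\|v\|+\eta)^{s+1}\le\eta .$$

Repeating this with $2^{-n}\eta$ in place of $\eta$, we get a sequence with $v_0=v$ and

$$\|v_{n+1}-v_n\|\le\rho(v_n)+2^{-n}\eta,\qquad \rho(v_{n+1})\le2^{-n}\eta\qquad(n\ge0).$$

By completeness it converges to some $w$, with $\rho(w)=0$ and $\|w-v\|\le\rho(v)+4\eta$. Since $w\in T$ and $\eta$ is arbitrary, Step II follows.

Now let $x^*\in\partial_Cf(x)$, $y\in\mathcal O\cap\operatorname{dom}f$ and $q:=(y,f(y))$. The functional $(x^*,-1)$ is nonpositive on $T$ and has norm $1+\|x^*\|$. The two steps therefore give

$$\langle x^*,y-x\rangle-f(y)+f(x)\le(1+\|x^*\|)\,d_T(q-p)\le c(1+\|x^*\|)\|y-x\|^{s+1}.$$

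This is (1.1), which is trivial when $f(y)=+\infty$. $\square$

We come to the theorem of Kecis and Thibault, supplemented by an explicit coefficient.

**Theorem 3.2.** *Let $X$ be a Banach space and $s>0$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $\overline x$ and lower semicontinuous near $\overline x$. Consider the following assertions.*

*(a) $f$ is $s$-lower regular near $\overline x$.*

*(b) For some $\varepsilon>0$ and $c\ge0$, inequality (1.2) holds whenever $x_i\in B(\overline x,\varepsilon)$ and $x_i^*\in\partial_Cf(x_i)$, $i=1,2$.*

*(c) Assertion (b) holds with $\partial_Cf$ replaced by $\partial_Lf$.*

*(d) Assertion (b) holds with $\partial_Cf$ replaced by $\partial_Ff$.*

*Then (a) and (b) are equivalent. If $X$ is Asplund, all four assertions are equivalent. In each of the implications leading to (a), a constant $c>0$ in (1.2) gives the coefficient $12c$.*

**Proof.** Adding two instances of (1.1) gives (1.2) with $2c$ in place of $c$, so (a) $\Rightarrow$ (b). The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) follow from (2.2).

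It remains to derive (a) from (b), and from (d) when $X$ is Asplund. So assume that (1.2) holds for $\partial f$ on $B(\overline x,\varepsilon)$. We may suppose $c>0$. Choose $\delta\in\,]0,\varepsilon/5]$ so that $f$ is lower semicontinuous and bounded below on $B(\overline x,5\delta)$, and so that $r:=4\delta$ satisfies $cr^s\le1/2$.

Fix $x\in B(\overline x,\delta)$ and $x^*\in\partial f(x)$, and put

$$g:=f-x^*,\qquad M:=1+\|x^*\|,\qquad \theta(t):=\frac{6cM\,t^{s+1}}{1-t/r}.$$

Expanding the geometric series shows that $\theta$ is a barrier on $[0,r[$. Given $\eta>0$, apply Lemma 3.1 to $g$ on $B(x,r)$, and write $t:=\|z-x\|$.

By convexity, $\theta(t)-\theta(t/2)\ge\theta(t)/2\ge3cMt^{s+1}$. Thus (3.1) with $e=t/2$ gives

$$\langle z^*,x-z\rangle\ge\tfrac t2\|z^*\|+3cMt^{s+1}-\eta .$$

On the other hand, $z^*+x^*\in\partial f(z)$. So (1.2) and $ct^s\le1/2$ give

$$\langle z^*,x-z\rangle\le c(2M+\|z^*\|)t^{s+1}\le\tfrac t2\|z^*\|+2cMt^{s+1}.$$

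Subtracting, we find $cM\|z-x\|^{s+1}\le\eta$, so $z\to x$ as $\eta\downarrow0$. Since $g(z)<\mu+\eta$, lower semicontinuity yields $g(x)\le\mu$. Every $y\in B(\overline x,\delta)$ satisfies $\|y-x\|<r/2$, and therefore

$$g(x)\le g(y)+\theta(\|y-x\|)\le g(y)+12cM\|y-x\|^{s+1}.$$

This is (1.1) on $B(\overline x,\delta)$, with coefficient $12c$, for all subgradients in $\partial f$. If $\partial=\partial_C$, it is assertion (a). If $\partial=\partial_F$ and $X$ is Asplund, (a) follows from Theorem 3.1. $\square$
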